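# Exact eigenvalue sets for block-diagonal Schur complement preconditioning of fully coupled saddle-point systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly which eigenvalues can occur when a symmetric block matrix is preconditioned by recursively defined block-diagonal Schur complements. The number of blocks and the block sparsity pattern are arbitrary. The Hessian may have off-diagonal blocks, the diagonal blocks may be indefinite or zero, and the Schur complements may be approximated. For double saddle-point systems, the result removes two hypotheses from the bounds of Pearson and Potschka: the zero corner block and the semidefinite third block. It gives the optimal intervals as zeros of a quadratic and a cubic, together with the threshold at which invertibility can be lost. We conclude with explicit results for any number of blocks, including all spectral gaps for every pattern of zero diagonal blocks.

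## 1. Introduction

Consider a symmetric matrix and a preconditioner of the form

$$
\mathcal A=\begin{pmatrix}A_1&B_1^T&E^T\\ B_1&-A_2&B_2^T\\ E&B_2&A_3\end{pmatrix},\qquad 
\mathcal P=\begin{pmatrix}S_1&0&0\\0&S_2&0\\0&0&S_3\end{pmatrix},\tag{1.1}
$$

where $A_2\succeq0$ and the matrices $S_1=A_1$, $S_2=A_2+B_1S_1^{-1}B_1^T$, $S_3=A_3+B_2S_2^{-1}B_2^T$ are positive definite. In optimal control, the three blocks belong to controls, adjoints, and states, and $E$ is the mixed second derivative of the Lagrangian. Bounds for the eigenvalues of $\mathcal P^{-1}\mathcal A$ yield convergence rates for MINRES.

Pearson and Potschka [8, Thm. 4.3], building on an argument from [7], state that for $E=0$ and $A_3\succeq0$ these eigenvalues lie in

$$
\left[-\tfrac12(1+\sqrt5),\tfrac12(1-\sqrt5)\right]\cup\left[2\cos\tfrac{3\pi}7,2\cos\tfrac\pi7\right],\tag{1.2}
$$

a bound also due to Bradley and Greif [3]. If moreover $A_3=0$, they prove that two further gaps open [8, Thm. 4.2]. Both hypotheses of (1.2) are restrictive. The block $E$ is generally nonzero when the control enters the state equation as a coefficient, and $A_3$ can be indefinite when the state equation is nonlinear.

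Most related work concerns block-tridiagonal matrices with semidefinite diagonal blocks. Sogn and Zulehner [11] give sharp condition number bounds for any number of blocks, and they find the eigenvalues when all diagonal blocks but the first vanish. The intervals (1.2) were extended to four blocks in [9], and to any number of blocks by Bergamaschi, Martínez, Pearson, and Potschka [2]. Approximate Schur complements are studied in [2, 3, 10], and block-arrow matrices in [1, 4]. The block graphs in these bounds have no cycles, so they do not cover (1.1).

We characterize the set of attainable eigenvalues for every block graph (Theorem 4.2), with constants that measure Hessian coupling, indefiniteness, and inexactness. Every point of the set is attained, so no smaller enclosure follows from the same hypotheses. Both theorems of [8] quoted above, and the intervals of [2] for exact Schur complements, are special cases.

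The proof compares $\mathcal A$ with finitely many test matrices, obtained by unfolding the block graph into its increasing paths. Some ingredients have precedents. The unfolding is modeled on Godsil's path tree [5], and counting eigenvalues of a tree by elimination from the leaves is standard [6]. Definiteness of block pivots is used in [2], and in the exact block-tridiagonal case our test matrices split into the scalar tridiagonal matrices of [2, 11]. The main new step is a rule that selects, for each shift, one test matrix whose inertia controls that of every system in the class.

Section 2 defines the class of systems, and Section 3 develops a bound for eigenvalue counts. Section 4 treats first (1.1) and then the general case. Section 5 turns the characterization into a polynomial-time test, and Section 6 evaluates it for two families with many blocks.

## 2. Admissible systems

We fix the following data, for $j=1,\dots,N$:

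- signs $\varepsilon_j\in\{-1,1\}$ and sets of predecessors $\pi(j)\subseteq\{1,\dots,j-1\}$;
- a set $F\subseteq\{1,\dots,N\}$ containing every $j$ with $\pi(j)=\emptyset$;
- numbers $\kappa_j<1$ and $0<\alpha_j\le\beta_j$;
- a symmetric $N\times N$ matrix $\Gamma=(\gamma_{ij})$ with nonnegative entries and zero diagonal.

Let $\mathcal A$ be symmetric, with diagonal blocks $\varepsilon_jA_j$ of arbitrary orders $n_j\ge0$. For $i<j$, write its $(j,i)$ block as $B_{ji}+E_{ji}$, where $B_{ji}=0$ unless $i\in\pi(j)$. The part $B_{ji}$ enters the Schur complements, and the part $E_{ji}$ is ignored by them. Given a symmetric positive definite $\mathcal P=\operatorname{diag}(P_1,\dots,P_N)$, set

$$
G_j=\sum_{i\in\pi(j)}B_{ji}P_i^{-1}B_{ji}^T,\qquad S_j=A_j+G_j,\qquad R_j=A_j+\kappa_jG_j .
$$

The pair $(\mathcal A,\mathcal P)$ is *admissible* if

- **(A1)** $\alpha_jS_j\preceq P_j\preceq\beta_jS_j$ for all $j$;
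- **(A2)** $R_j\succeq0$ for all $j$, and $R_j=0$ for $j\notin F$;
- **(A3)** $|x_j^TE_{ji}x_i|\le\gamma_{ij}\,(x_i^TR_ix_i)^{1/2}(x_j^TR_jx_j)^{1/2}$ for all $i<j$ and all $x_i,x_j$.

Condition (A1) implies $S_j\succ0$. For $\kappa_j=0$, condition (A2) says that $A_j$ is semidefinite and vanishes outside $F$, while $\kappa_j>0$ permits indefinite $A_j$. Condition (A3) is a strengthened Cauchy–Schwarz inequality.

Our object of study is

$$
\Sigma=\{\mu\in\mathbb R\mid \mu\text{ is an eigenvalue of }\mathcal P^{-1}\mathcal A\text{ for some admissible pair}\}.
$$

We write $n_\le(\mu)$ and $n_\ge(\mu)$ for the numbers of eigenvalues of $\mathcal P^{-1}\mathcal A$ that are at most and at least $\mu$. We also put $n(J)=\sum_{j\in J}n_j$ and $\nu_j=n(\pi(j))$.

Two operations preserve admissibility. The first is the blockwise direct sum of two pairs, for which (A3) follows from the Cauchy–Schwarz inequality in $\mathbb R^2$. The second restricts block $j$ to a subspace and discards all later blocks; it restricts the forms $G_j,S_j,R_j$ to that subspace. In addition, $(-\mathcal A,\mathcal P)$ is admissible for the data with all $\varepsilon_j$ reversed. We refer to this as *negation*.

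**Lemma 2.1.**

(a) *If $\mu\notin\Sigma$, there is a set $J\subseteq\{1,\dots,N\}$ such that every admissible pair has exactly $n(J)$ eigenvalues below $\mu$.*

(b) *Suppose that $F=\{1,\dots,N\}$, all $\alpha_j=\beta_j=1$, both signs occur among the $\varepsilon_j$, and $0\notin\Sigma$. Then the negative and positive parts of $\Sigma$ are intervals.*

*Proof.* (a) The leading block submatrices of $\mathcal A-\mu\mathcal P$ come from admissible pairs, so they are invertible. Block elimination therefore gives a congruence to $\operatorname{diag}(X_1,\dots,X_N)$. If $\xi^TX_j\xi=0$ for some $\xi\neq0$, then restricting block $j$ to the span of $\xi$ and discarding later blocks produces an admissible pair with eigenvalue $\mu$. Hence each nonempty $X_j$ is definite. Applying this to direct sums shows that its sign does not depend on the pair. Take $J=\{j\mid X_j\prec0\}$.

(b) The scalar pair $(\varepsilon_j,1)$, placed in block $j$, is admissible. Thus $\pm1\in\Sigma$, and the set in (a) is $J=\{j\mid\varepsilon_j<\mu\}$. If $\mu\in(0,1)\setminus\Sigma$, then $\mu$ and $0$ have the same $J$, so $\Sigma$ does not meet $[0,\mu]$. If $\mu\in(1,\infty)\setminus\Sigma$, then $J$ contains all indices, so $\Sigma$ does not meet $[\mu,\infty)$. The positive part of $\Sigma$ is therefore an interval. Negation gives the other claim. ∎

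## 3. Counting eigenvalues with a backward recursion

Choose $K\subseteq\{1,\dots,N\}$ and $\eta_j\in\{\alpha_j,\beta_j\}$ for $j\in K$. For a shift $\mu$, define in decreasing order of $j\in K$

$$
z_j=\mu+\sum_{k\in K:\ j\in\pi(k)}\frac1{d_k},\qquad d_j=-\varepsilon_j\kappa_j-(1-\kappa_j)\eta_jz_j .\tag{3.1}
$$

In this section we assume that $d_j\ne0$ whenever $j\in K$ and $\pi(j)\neq\emptyset$. With rows and columns indexed by $K\cap F$, let

$$
D^\pm=\operatorname{diag}(\varepsilon_j-\eta_jz_j)\pm\Gamma .
$$

An empty matrix counts as both positive and negative definite.

**Lemma 3.1.** *The following hold for every admissible pair.*

(a) *Suppose that $\eta_j=\beta_j$ when $z_j>0$, that $\eta_j=\alpha_j$ when $z_j<0$, and that $D^-\succ0$. Then*

$$
n_\le(\mu)\le\sum_{j\notin K}n_j+\sum_{j\in K:\ d_j<0}\nu_j .
$$

(b) *Suppose that $\eta_j=\alpha_j$ when $z_j>0$, that $\eta_j=\beta_j$ when $z_j<0$, and that $D^+\prec0$. Then*

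$$
n_\ge(\mu)\le\sum_{j\notin K}n_j+\sum_{j\in K:\ d_j>0}\nu_j .
$$

*Proof.* Negation, together with $\mu\mapsto-\mu$, reverses the signs of all $z_j,d_j$ and replaces $D^-$ by $-D^+$. It therefore suffices to prove (a).

Let $x_j=0$ for $j\notin K$, and put $y_{ji}=P_i^{-1}B_{ji}^Tx_j$ and $\rho_j=(x_j^TR_jx_j)^{1/2}$. We claim that

$$
\begin{aligned}
x^T(\mathcal A-\mu\mathcal P)x={}&\sum_{j\in K}(\varepsilon_j-\eta_jz_j)\rho_j^2+2\sum_{i<j}x_j^TE_{ji}x_i\\
&+\sum_{j\in K}\sum_{i\in\pi(j)}d_j\,\bigl\|y_{ji}+x_i/d_j\bigr\|_{P_i}^2\\
&+\sum_{j\in K}z_j\,x_j^T(\eta_jS_j-P_j)x_j .
\end{aligned}\tag{3.2}
$$

Indeed, by (3.1) the second line expands to

$$
\sum_{j\in K}x_j^T\bigl(d_jG_j+(z_j-\mu)P_j\bigr)x_j+2\sum_{i<j}x_j^TB_{ji}x_i .
$$

Since $S_j=R_j+(1-\kappa_j)G_j$, the terms that are quadratic in $x_j$ add up to the form of $\varepsilon_j(R_j-\kappa_jG_j)-\mu P_j=\varepsilon_jA_j-\mu P_j$. This proves (3.2).

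By (A2) and (A3), the first line of (3.2) is at least $\rho^TD^-\rho$, where $\rho=(\rho_j)_{j\in K\cap F}$. The third line is nonnegative by (A1) and the choice of $\eta_j$. Let $V$ be the subspace defined by

$$
x_j=0\quad(j\notin K),\qquad y_{ji}+x_i/d_j=0\quad(j\in K,\ d_j<0,\ i\in\pi(j)).
$$

On $V$, each term of the second line is nonnegative as well.

Suppose that (3.2) vanishes at some nonzero $x\in V$. Then all $\rho_j$ vanish, and $y_{ji}=-x_i/d_j$ for all $j\in K$ and $i\in\pi(j)$. For the smallest $j$ with $x_j\ne0$, this gives $x_j^TG_jx_j=\sum_i\|y_{ji}\|^2_{P_i}=0$. Hence $x_j^TS_jx_j=0$, a contradiction.

Thus $\mathcal A-\mu\mathcal P$ is positive definite on $V$, and $n_\le(\mu)\le\operatorname{codim}V$. Counting the equations that define $V$ completes the proof. ∎

We next construct matrices that realize (3.1). Their rows are indexed by *vertices*, which are the paths $v=(j_0,\dots,j_l)$ in $K$ with $j_0\in F$ and $j_{s-1}\in\pi(j_s)$. The *label* of $v$ is $j_l$. If $l=0$, then $v$ is a *root*; otherwise its *parent* is $v'=(j_0,\dots,j_{l-1})$. A vertex with label $j$ thus has exactly one child for each $k\in K$ with $j\in\pi(k)$.

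Put $w_j=(\eta_j(1-\kappa_j))^{-1/2}$. The symmetric *test matrices* $T^\pm=T^\pm(K,\eta)$ have the entries

$$
\begin{aligned}
T^\pm_{(j),(j)}&=\varepsilon_j/\eta_j,& T^\pm_{(i),(j)}&=\pm\gamma_{ij}/\sqrt{\eta_i\eta_j}&&\text{for roots }(j)\text{ and }(i)\ne(j),\\
T^\pm_{v,v}&=-\varepsilon_j\kappa_jw_j^2,& T^\pm_{v,v'}&=w_j&&\text{for non-roots }v\text{ with label }j .
\end{aligned}
$$

All entries not determined by these rules and symmetry are zero.

**Lemma 3.2.** *With the vertices grouped by label, the pairs $(T^\pm,I)$ are admissible. Moreover, $T^\pm-\mu I$ is congruent to the direct sum of $D^\pm$ and one scalar $d_j$ for each non-root with label $j$.*

*Proof.* Assign the entries $w_j$ to the $B_{ji}$, and the entries between roots to the $E_{ji}$. Distinct non-roots with label $j$ have distinct parents. Therefore $G_j$ is diagonal, with entry $w_j^2$ at non-roots and $0$ at the root. It follows that $R_j$ has the single nonzero entry $1/\eta_j$ at the root, if there is one, and that $S_j=I/\eta_j$. This gives (A1)–(A3).

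Now eliminate the non-roots of $T^\pm-\mu I$ in order of decreasing label. We show inductively that eliminating the children of a vertex with label $j$ changes the shift in its diagonal entry from $\mu$ to $z_j$. A child with label $k$ has pivot $-\varepsilon_k\kappa_kw_k^2-z_k=w_k^2d_k$, and its elimination subtracts $1/d_k$ from the diagonal entry of its parent, as (3.1) requires. The matrix that remains on the roots is $\operatorname{diag}(\eta_j^{-1/2})\,D^\pm\operatorname{diag}(\eta_j^{-1/2})$. ∎

## 4. Eigenvalue sets for fully coupled saddle-point systems

We begin with the double saddle-point matrix (1.1), for which all quantities are explicit.

**Theorem 4.1.** *Let $\gamma\ge0$, $0\le\kappa<1$, and $\tau=1/(1-\kappa)$. Consider all pairs (1.1) that satisfy*

$$
R:=A_3+\kappa B_2S_2^{-1}B_2^T\succeq0,\qquad EA_1^{-1}E^T\preceq\gamma^2R .\tag{4.1}
$$

*If $\gamma^2+\kappa<1$, the set of all their eigenvalues is exactly*

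$$
\left[-\tfrac12\bigl(\tau+\sqrt{\tau^2+4}\bigr),\ \tfrac12(1-\sqrt5)\right]\cup[p_2,p_3],
$$

*where $p_2<p_3$ are the positive zeros of*

$$
p(\mu)=(\mu+\tau)(\mu^2-2\mu-\gamma^2)+1 .
$$

*If $\gamma^2+\kappa\ge1$, some such $\mathcal A$ is singular.*

*Proof.* These are the admissible pairs for $\varepsilon=(1,-1,1)$, $\pi(2)=\{1\}$, $\pi(3)=\{2\}$, $F=\{1,2,3\}$, $\alpha_j=\beta_j=1$, $(\kappa_j)=(0,0,\kappa)$, $\gamma_{13}=\gamma$, and $\gamma_{12}=\gamma_{23}=0$. For $K=\{1,2,3\}$, recursion (3.1) gives

$$
z_3=\mu,\qquad d_3=-\frac{\mu+\tau-1}\tau,\qquad z_2=-d_2=\frac{(\mu-1)(\mu+\tau)}{\mu+\tau-1},\qquad z_1=\mu-\frac1{z_2}.
$$

Let $q(\mu)=\mu^2+\tau\mu-1$. Then $D^\pm$ splits into a scalar $\delta=-1-z_2$ and a $2\times2$ matrix $\Delta^\pm$, where

$$
\delta=-\frac{q(\mu)}{\mu+\tau-1},\qquad 
\Delta^\pm=\begin{pmatrix}1-z_1&\pm\gamma\\ \pm\gamma&1-\mu\end{pmatrix},\qquad 
\det\Delta^\pm=\frac{p(\mu)}{\mu+\tau}.
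$$

Multiplying the pivots shows that $T^\pm$ has the characteristic polynomial

$$
\delta\,\det\Delta^\pm\,d_2\,(\tau d_3)^2=(\mu-1)\,p(\mu)\,q(\mu).
$$

Note that $p(0)=1-\tau\gamma^2$. If $\gamma^2+\kappa\ge1$, the test matrix formed with $\sqrt{1-\kappa}$ in place of $\gamma$ is therefore admissible and singular.

Now let $\gamma^2+\kappa<1$. Since $p(0)>0>p(1)$, the zeros of $p$ satisfy $p_1<0<p_2<1<p_3$. The zeros of $q$ satisfy $q_-<-\tau\le-1$ and $0<q_+<1$. At either of them $\mu+\tau=1/\mu$, so that $p(\mu)=(\mu^2-\mu-\gamma^2)/\mu<0$. Hence $q_-<p_1$ and $p_2<q_+$. We apply Lemma 3.1 on four ranges.

- **$\mu<q_-$.** We have $d_2,d_3,\delta>0$ and $\Delta^-\succ0$, so $n_\le(\mu)=0$.
- **$\frac12(1-\sqrt5)<\mu<0$.** Use $K=\{1,2\}$ instead. Then $d_2=-\mu>0$ and $D^+=\operatorname{diag}(1-\mu+1/\mu,\,-1-\mu)\prec0$, so $n_\ge(\mu)\le n_1+n_3$.
- **$0<\mu<p_2$.** We have $d_3<0<d_2$, $\delta>0$, and $\Delta^-\succ0$, so $n_\le(\mu)\le n_2$.
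- **$\mu>p_3$.** We have $d_2,d_3,\delta<0$ and $\Delta^+\prec0$, so $n_\ge(\mu)=0$.

For $\mu'<\mu$, the number of eigenvalues in $[\mu',\mu]$ is $n_\ge(\mu')+n_\le(\mu)-(n_1+n_2+n_3)$. The two middle cases thus exclude $(\frac12(1-\sqrt5),p_2)$, which proves the enclosure.

The endpoints $q_-,p_2,p_3$ are eigenvalues of the test matrix for $K=\{1,2,3\}$. The remaining endpoint is an eigenvalue of the one for $K=\{1,2\}$, whose characteristic polynomial is $(\mu+1)(\mu^2-\mu-1)$. By Lemma 2.1(b), all points of the two intervals are attained. ∎

**Remark 1.** The choice $\gamma=\kappa=0$ gives (1.2). Any positive definite Hessian $\left(\begin{smallmatrix}A_1&E^T\\E&A_3\end{smallmatrix}\right)$ satisfies (4.1) with $\kappa=0$ and some $\gamma<1$. Any pair (1.1) with $E=0$ satisfies it with $\gamma=0$ and some $\kappa<1$, whatever the inertia of $A_3$. The negative interval does not depend on $\gamma$, and the positive endpoints move only by $O(\gamma^2)$. In contrast, for $\kappa=0$, Weyl's inequality applied to (1.2) moves all four endpoints by $\gamma$. Some values, rounded to three decimals, are as follows.

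| $\gamma$ | $\kappa$ | Set of eigenvalues |
|---|---|---|
| 0 | 0 | $[-1.618,-0.618]\cup[0.445,1.802]$ |
| 0.5 | 0 | $[-1.618,-0.618]\cup[0.305,1.955]$ |
| 0.9 | 0 | $[-1.618,-0.618]\cup[0.066,2.225]$ |
| 0 | 0.5 | $[-2.414,-0.618]\cup[0.254,1.861]$ |
| 0.5 | 0.5 | $[-2.414,-0.618]\cup[0.118,2.000]$ |

In the preceding proof, the sets $K$ were chosen by hand. The proof of our main result shows that a successful choice exists for arbitrary data.

**Theorem 4.2.** *For any data as in Section 2 and any $\mu\in\mathbb R$, the following are equivalent.*

1. *$\mu\notin\Sigma$.*
2. *There is a set $J\subseteq\{1,\dots,N\}$ such that, for every test matrix $T$, the matrix $T-\mu I$ is invertible and has as many negative eigenvalues as $T$ has vertices with label in $J$.*

*In this case, every admissible pair has exactly $n(J)$ eigenvalues below $\mu$. The set $\Sigma$ is a finite union of compact intervals, some of which may be points, and all their endpoints are eigenvalues of test matrices.*

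*Proof.* Lemmas 2.1(a) and 3.2 show that statement 1 implies statement 2. Assume statement 2, and fix an admissible pair. It suffices to prove

$$
n_\le(\mu)\le n(J).\tag{4.2}
$$

To see this, note that the test matrices for the negated data are similar to $-T^\mp$, by a sign change at the vertices of odd length $l$. They satisfy statement 2 at $-\mu$ with the complement $J^c$. Thus (4.2) also yields $n_\ge(\mu)\le n(J^c)$. Adding the two inequalities shows that $\mu$ is not an eigenvalue and that both are equalities.

For fixed $K$ and $\eta$, induction in (3.1) shows that the $z_j$ are rational in $\mu$, with $z_j/\mu\to1$ as $\mu\to\infty$. Hence, outside a finite set of shifts, all $d_j$ are defined and nonzero for all $K$ and $\eta$. Statement 2 persists under small changes of $\mu$, and $n_\le$ is nondecreasing. To prove (4.2), we may therefore increase $\mu$ slightly and assume that it avoids this finite set.

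*Selection of a test matrix.* Let $[\,\cdot\,]$ equal $1$ for a true statement and $0$ otherwise. Starting from $K=\emptyset$, compute for $j=N,\dots,1$ the integer

$$
h_j=-[j\in J]+\sum_{k\in K:\ j\in\pi(k)}\bigl(h_k+[d_k<0]\bigr).\tag{4.3}
$$

If $h_j\ge0$, add $j$ to $K$ and compute $z_j$. Then set $\eta_j=\beta_j$ if $z_j>0$ and $\eta_j=\alpha_j$ otherwise, and compute $d_j$. If $h_j<0$, leave $j$ out of $K$. In the latter case $h_j=-1$, because the sum in (4.3) is nonnegative.

*Inertia of the selected matrix.* Let $v$ be a vertex of $T^-(K,\eta)$ with label $j$. By induction from the leaves, $h_j$ is the number of negative pivots among the proper descendants of $v$, minus the number of vertices with label in $J$ among $v$ and its descendants. Summing over the roots, and using Lemma 3.2 and statement 2, we obtain

$$
0=\#\{\text{nonpositive eigenvalues of }D^-\}+\sum_{j\in K\cap F}h_j .
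$$

All terms are nonnegative, and so

$$
D^-\succ0,\qquad h_j=0\quad\text{for all }j\in K\cap F.\tag{4.4}
$$

*Transfer to the given pair.* Multiply (4.3) by $n_j$ and sum over all $j$. Since $h_j=-1$ outside $K$, the result is

$$
\sum_{j\notin K}n_j+\sum_{j\in K:\ d_j<0}\nu_j=n(J)+\sum_{j\in K}h_j(n_j-\nu_j).
$$

By (4.4) and Lemma 3.1(a), the left side is at least $n_\le(\mu)$. In the last sum, the terms with $j\in F$ vanish by (4.4). For $j\notin F$ we have $(1-\kappa_j)G_j=S_j\succ0$, so $n_j=\operatorname{rank}G_j\le\nu_j$. The last sum is therefore nonpositive, which proves (4.2).

Finally, let $\Lambda\subseteq\Sigma$ be the finite set of eigenvalues of all test matrices. The truth of statement 2 is constant on each component of $\mathbb R\setminus\Lambda$. It holds on the two unbounded components, with $J=\emptyset$ and $J=\{1,\dots,N\}$. Thus $\Sigma$ is the union of $\Lambda$ and some of the bounded components. ∎

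**Remark 2.** Exactness refers to the class (A1)–(A3) with unrestricted block sizes. A particular matrix may admit narrower bounds if more is known about it, such as the separate bounds for each preconditioned block used in [1, 2].

## 5. Implementation details

There can be exponentially many test matrices, and their orders can grow exponentially with $N$. However, none of them has to be formed. For all but finitely many $\mu$, the following procedure meets no zero pivot and decides whether $\mu\in\Sigma$.

1. For $j=1,\dots,N$, set $t_j=\varepsilon_j/\alpha_j-\mu$ if $j\in F$. Otherwise choose some $i\in\pi(j)$ and set $t_j=-\varepsilon_j\kappa_jw_j^2-\mu-w_j^2/t_i$, with $w_j$ formed from $\eta_j=\alpha_j$. Let $J=\{j\mid t_j<0\}$.
2. Carry out the selection (4.3), and check (4.4).
3. Repeat step 2 with $-\varepsilon_j$, $-\mu$, and $J^c$.

Then $\mu\notin\Sigma$ if and only if both checks succeed. Indeed, $t_j$ is the last pivot of the shifted tridiagonal matrix obtained by restricting a test matrix to one path from a root. The restricted matrix is admissible, by the computation in Lemma 3.2. If $\mu\notin\Sigma$, step 1 therefore finds the set $J$ of Lemma 2.1, and the proof of Theorem 4.2 gives (4.4) in both runs. Conversely, (4.4) in both runs is all that the transfer step needs to exclude $\mu$.

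The cost is $O(N+\sum_j|\pi(j)|)$ arithmetic operations, plus two Cholesky factorizations of order at most $N$.

## 6. Explicit results for many blocks

In this section $N\ge2$, $\varepsilon_j=(-1)^{j-1}$, $\pi(j)=\{j-1\}$ for $j\ge2$, $\kappa_j=0$, and $\alpha_j=\beta_j=1$. Thus $\mathcal P$ is the preconditioner studied in [2, 11].

### 6.1. Coupled Hessians

Let $F=\{1,\dots,N\}$ and let $\Gamma$ be arbitrary, so that every block of $\mathcal A$ may be nonzero. Denote by $\Gamma_o$ and $\Gamma_e$ the principal submatrices of $\Gamma$ on the odd and even indices. Let $L_o$ and $L_e$ be the largest odd and even integers not exceeding $N$. We write $T_L^\pm$ for the test matrices with $K=\{1,\dots,L\}$, which have order $L(L+1)/2$.

**Theorem 6.1.** *We have $0\notin\Sigma$ if and only if $\lambda_{\max}(\Gamma_o)<1$ and $\lambda_{\max}(\Gamma_e)<1$. In that case*

$$
\Sigma=\left[\lambda_{\min}(T_N^-),-a\right]\cup\left[b,\lambda_{\max}(T_N^+)\right],
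$$

*where $-a$ is the largest negative eigenvalue of $T^+_{L_e}$ and $b$ is the smallest positive eigenvalue of $T^-_{L_o}$.*

*Proof.* If $\lambda_{\max}(\Gamma_o)\ge1$, take scalar odd blocks and empty even blocks. The pair $(I-\Gamma_o/\lambda_{\max}(\Gamma_o),I)$ is then admissible and singular. The even case is analogous, with the opposite sign. Assume from now on that both eigenvalues are below $1$.

For $\mu<\lambda_{\min}(T_N^-)$, the matrix $T_N^--\mu I$ is positive definite. The elimination in Lemma 3.2 then gives $d_j>0$ for $j\ge2$ and $D^-\succ0$. Hence $n_\le(\mu)=0$ by Lemma 3.1. The upper endpoint follows by negation.

Next take $K=\{1,\dots,L_o\}$, so that $z_{L_o}=\mu$, $z_j=\mu-1/z_{j+1}$, and $d_j=-z_j$. As $\mu\downarrow0$, induction shows that $z_j\to0$ from above for odd $j$, and that $z_j\to-\infty$ for even $j$. Since $I-\Gamma_o\succ0$, all small $\mu>0$ satisfy

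$$
0<z_j<1\ \ (j\text{ odd}),\qquad z_j<-1\ \ (j\text{ even}),\qquad D^-\succ0 .\tag{6.1}
$$

Let $(0,b')$, with $b'\le1$, be the maximal open interval on which (6.1) holds. The $z_j$ are increasing and bounded above there, so they have finite nonzero limits at $b'$. If $D^-$ were positive definite at $b'$, its diagonal entries would be positive, and (6.1) would extend beyond $b'$. Thus $D^-$ is singular at $b'$, and Lemma 3.2 shows that $b'=b$.

For $0<\mu<b$, we have $d_j<0$ exactly for odd $j$, so Lemma 3.1 gives $n_\le(\mu)\le\sum_{j\text{ even}}n_j$. The same argument for the negated data, with $L_e$ in place of $L_o$ and the parities exchanged, gives $n_\ge(-\mu)\le\sum_{j\text{ odd}}n_j$ for $0<\mu<a$. Together these bounds exclude $(-a,b)$. All four endpoints belong to $\Sigma$, and Lemma 2.1(b) completes the proof. ∎

For $\Gamma=0$, these are the intervals of [2]. The next result describes the central gap for block-pentadiagonal matrices.

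**Corollary 6.2.** *Let $\gamma_{ij}=\gamma$ for $|i-j|=2$, and $\gamma_{ij}=0$ otherwise. If $\gamma>\frac12$, then $0\in\Sigma$ for all large $N$. If $\gamma<\frac12$ and $s_0=\arctan(1-2\gamma)$, then*

$$
\min(a,b)\ge2\sin\frac{s_0}{N+1},\qquad \lim_{N\to\infty}Na=\lim_{N\to\infty}Nb=2s_0 .
$$

*Proof.* The matrix $\operatorname{tridiag}(\gamma,0,\gamma)$ of order $m$ has largest eigenvalue $2\gamma\cos\frac\pi{m+1}$. This gives the first claim, and it shows that $0\notin\Sigma$ for $\gamma<\frac12$.

In either of the two recursions used above for $a$ and $b$, let $L$ be the last index, $l=L-j+1$, and $\mu=2\sin\varphi$. By induction, the $j$th diagonal entry of $D^-$ is

$$
1-\frac{\sin((l+1)\varphi)}{\cos(l\varphi)}\quad(l\text{ odd}),\qquad 
\frac{\cos((l+1)\varphi)}{\sin(l\varphi)}-1\quad(l\text{ even}).
$$

For $0<(N+1)\varphi<s_0$, these entries exceed $1-\tan s_0=2\gamma$ and $\cot s_0-1\ge2\gamma$, respectively. Diagonal dominance gives $D^-\succ0$, and the lower bound follows.

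Now fix $s\in(s_0,\pi/2)$ and set $\varphi=s/N$. As $N\to\infty$, the principal submatrix of $D^-$ for the $m$ largest odd values of $l$ tends to $\operatorname{tridiag}(-\gamma,1-\tan s,-\gamma)$. For large fixed $m$, this limit has a negative eigenvalue. Hence $a,b\le2\sin(s/N)$ for large $N$. Letting $s\downarrow s_0$ proves the limits. ∎

### 6.2. Zero diagonal blocks

Now let $\Gamma=0$ and let $F\ni1$ be arbitrary. Then $\mathcal A$ is block-tridiagonal, and $A_j=0$ for $j\notin F$.

**Theorem 6.3.** *The set $\Sigma$ consists exactly of the numbers $2\cos\theta$, $0<\theta<\pi$, for which there is some $j\le N$ with*

$$
\cos\theta\in\operatorname{conv}\left\{(-1)^r\cos\bigl(2(j-r+1)\theta\bigr)\ \middle|\ r\in F,\ r\le j\right\}.
$$

*Proof.* For $r\in F$ and $r\le j\le N$, let $C_{r,j}$ be the tridiagonal matrix of order $l=j-r+1$ with diagonal $(\varepsilon_r,0,\dots,0)$ and unit off-diagonal entries. Each pair $(C_{r,j},I)$ is admissible, and each test matrix is a direct sum of matrices $C_{r,j}$. By Theorem 4.2, we have $\mu\notin\Sigma$ if and only if there is a set $J$ such that every $C_{r,j}-\mu I$ is invertible with $|J\cap\{r,\dots,j\}|$ negative eigenvalues.

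Let $\chi_{r,j}=\det(\mu I-C_{r,j})$ and $\chi_{r,r-1}=1$. The last pivot of $C_{r,j}-\mu I$ is $-\chi_{r,j}/\chi_{r,j-1}$. The condition above therefore says that, for each $j$, the products $\chi_{r,j}\chi_{r,j-1}$ with $r\in F$, $r\le j$, are nonzero and have a common sign.

For $\mu=2\cos\theta$, the three-term recurrence gives

$$
\chi_{r,j}=\frac{\cos((l+\frac12)\theta)}{\cos(\theta/2)}\quad(r\text{ odd}),\qquad
\chi_{r,j}=\frac{\sin((l+\frac12)\theta)}{\sin(\theta/2)}\quad(r\text{ even}).
$$

Each of these functions has $l$ zeros in $(0,\pi)$, so $\Sigma\subset(-2,2)$ by Theorem 4.2. Finally, $\chi_{r,j}\chi_{r,j-1}$ is a positive multiple of $\cos\theta-(-1)^r\cos(2l\theta)$, which yields the claim. ∎

The following table lists some cases. Its first row is the enclosure of [8, Thm. 4.2], which therefore contains no superfluous point.

| $N$ | Zero blocks | Values of $\theta/\pi$ with $2\cos\theta\in\Sigma$ |
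|---|---|---|
| 3 | $A_3$ | $[\frac17,\frac13]\cup[\frac25,\frac37]\cup[\frac35,\frac23]\cup[\frac57,\frac45]$ |
| 4 | none, or $A_4$ | $[\frac19,\frac37]\cup[\frac59,\frac67]$ |
| 4 | $A_2$, or $A_2$ and $A_4$ | $[\frac19,\frac37]\cup[\frac59,\frac79]$ |
| 4 | $A_3$ | $[\frac19,\frac37]\cup[\frac59,\frac23]\cup[\frac57,\frac67]$ |
| 4 | $A_2$ and $A_3$ | $[\frac19,\frac17]\cup\{\frac15\}\cup[\frac13,\frac37]\cup[\frac59,\frac23]\cup[\frac57,\frac79]$ |
| 4 | $A_3$ and $A_4$ | $[\frac19,\frac13]\cup[\frac25,\frac37]\cup[\frac59,\frac47]\cup[\frac35,\frac23]\cup[\frac57,\frac67]$ |

## 7. Conclusion

We have characterized the attainable eigenvalues under block-diagonal Schur complement preconditioning, for arbitrary block graphs and with Hessian coupling, indefinite blocks, and inexact Schur complements. For double saddle-point systems satisfying (4.1), the unmodified preconditioner keeps the spectrum uniformly away from zero precisely when $\gamma^2+\kappa<1$. In that range MINRES converges at a rate that depends only on $\gamma$ and $\kappa$. Whether these constants stay below the threshold uniformly in the mesh size depends on the underlying optimization problem and must be verified for each application.
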